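\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem*{Main}{Main result}
\newtheorem{Thm}{Theorem}
\newtheorem{Prop}{Proposition}
\newtheorem{Lem}{Lemma}
\newtheorem{Cor}{Corollary}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\fr}{\mathrm{free}}
\newcommand{\cH}{\mathcal H}
\newcommand{\cA}{\mathcal A}
\newcommand{\cG}{\mathcal G}
\newcommand{\cE}{\mathcal E}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\cJ}{\mathcal J}
\newcommand{\bE}{\mathbf E}
\newcommand{\jb}[1]{\langle #1\rangle}

\title{Counting the eigenvalues of unsupervised Hebbian nets\\ with arbitrary archetypes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the Hebbian matrix of a network of $N$ neurons trained on unlabeled, noisy copies of hidden binary archetypes. Agliari, Duarte Mour\~ao, Fachechi and Vivo computed its limiting spectral density by the replica method, for independent random archetypes and a fixed number of examples per class. We prove a finite-size law that holds for every set of archetypes and for any numbers of classes and examples. With high probability, the number of eigenvalues above each threshold differs from an explicit prediction by at most $C\log N$. The constant depends only on an upper bound on the quality of the examples, so the estimate also holds at the spectral transition. For random archetypes we recover the replica density with the same error, uniformly in the load and in the size of the dataset, and we compute the overlap of the upper bulk with the archetypes.
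\end{abstract}

\section{Introduction}
A Hopfield network trained on corrupted copies of unknown patterns can recall the patterns themselves, although it has never seen them \cite{AABD}. The spectrum of the couplings is a convenient probe of this ability. Agliari, Duarte Mour\~ao, Fachechi and Vivo \cite{ADFV} used replicas to derive the limiting spectral density of the unsupervised Hebbian matrix, and found numerically that generalization sets in when this density splits into two bulks. They take the hidden patterns, or archetypes, to have independent unbiased entries. They also keep the number of examples per class fixed as the network grows, and they assume that the empirical spectral measure converges. In a real dataset the archetypes are correlated, the classes are unequal, and the examples may far outnumber the neurons.

Part of this ground is covered by random matrix theory. The density of \cite{ADFV} is a deformed Marchenko--Pastur law \cite{MP}, and convergence to it follows from Bai and Zhou \cite{BZ}. For centered samples with dependent coordinates, optimal local laws and Tracy--Widom statistics were obtained recently in \cite{FMPW,MM,MFM}. These works need comparable dimensions and a bounded covariance. They concern the regular parts of the spectrum, which excludes the point where two bulks merge, and their local laws lose a factor $N^\epsilon$. Fixed archetypes lead instead to non-central matrices, whose global law is due to Dozier and Silverstein \cite{DS} and to Hachem, Loubaton and Najim \cite{HLN}. Local laws and edge statistics for such matrices are studied in \cite{DY,HHB}, and cusps of correlated Hermitian matrices in \cite{EHR}. The non-asymptotic bounds of \cite{BBvH,BvH} allow any mean, but resolve the spectrum on scales well above the eigenvalue spacing.

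Here we count the eigenvalues with an error $O(\log N)$, with no assumption on the archetypes, on the dimensions, or on the shape of the spectrum. To our knowledge, no estimate of this kind was available for non-central matrices. The proof adds the neurons one at a time, as in the original argument of Marchenko and Pastur \cite{MP}, and moves the spectral parameter along a characteristic, as in \cite{HL,vSW,MM}. With structured archetypes the neurons are no longer equivalent, and the evolution of the trace of the resolvent does not close. The new step is to add them in a \emph{random order}. The evolution then closes on two averaged errors, and the sum of their moduli has no positive drift to first order.

\section{The Hebbian rule for structured datasets}
Let $\xi^1,\dots,\xi^K\in\{-1,+1\}^N$ be the archetypes. The dataset consists of $p$ examples. Example $a$ has a class $\mu(a)$ and a quality $r_a\in[0,1)$, and its entries are
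\[
\tilde\xi^a_i=\xi^{\mu(a)}_i\chi^a_i,\qquad \mathbb P(\chi^a_i=\pm1)=\tfrac12(1\pm r_a),
\]
with all $\chi^a_i$ independent. We write $\alpha=K/N$ for the load and $M=p/K$ for the mean class size. The Hebbian matrices of the examples and of the archetypes are
\[
\tilde J=\frac1{NM}\sum_{a=1}^p\tilde\xi^a(\tilde\xi^a)^T,\qquad
J=\frac1N\sum_{\mu=1}^K\xi^\mu(\xi^\mu)^T .
\]
The matrix $\tilde J$ is called $\tilde J^{H'}$ in \cite{ADFV}. Deleting its diagonal gives $\tilde J-\alpha I$. The regularized rule of \cite{FAB,ADFV}, with its diagonal kept, is $f_t(\tilde J)$, where $f_t(\lambda)=(1+t)\lambda/(1+t\lambda)$ and $t\ge0$.

We call the dataset \emph{balanced} if each class has $M$ examples, all of quality $r$. In that case we set
\[
\mu_1=\frac{1-r^2}{M},\qquad \mu_2=r^2+\mu_1 .
\]
The ensemble of \cite{ADFV} is a balanced dataset whose archetypes are independent and uniform, and independent of the noise. Let $\tilde\rho'$ be the measure found there. Its Stieltjes transform $m(z)=\int(\lambda-z)^{-1}d\tilde\rho'(\lambda)$ solves
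\begin{equation}\label{eq:cubic}
z=-\frac1m+\frac{\alpha(M-1)\mu_1}{1+\mu_1m}+\frac{\alpha\mu_2}{1+\mu_2m}.
\end{equation}
The explicit density in \cite{ADFV} is Cardano's formula for this cubic, written in the variable $-m$.

\section{Spectral theory at finite size}
For a general dataset, put $v_a=(1-r_a^2)/M$ and
\[
\cJ(m)=\frac1{NM}\sum_{a=1}^p\frac{r_a^2}{1+v_am}\,\xi^{\mu(a)}(\xi^{\mu(a)})^T .
\]
We consider two equations for the scalars $m(z)$ and $\delta(z)$, of the type studied in \cite{DS,HLN}:
\begin{equation}\label{eq:system}
\begin{aligned}
m&=\frac1N\Tr\big(\cJ(m)-z-\delta\big)^{-1},\\
\delta&=-\frac1N\sum_{a=1}^p\frac{v_a}{1+v_am}-\frac1N\Tr\Big[\cJ'(m)\big(\cJ(m)-z-\delta\big)^{-1}\Big].
\end{aligned}
\end{equation}
For large $|z|$ there is exactly one solution with $m\to0$ and $\delta$ bounded. This $m$ is the Stieltjes transform of a probability measure $\rho_\xi$ on $[0,\infty)$. These facts, and all results below, are proved in the Supplementary Material (SM). For a balanced dataset the system reduces to the equation of \cite{DS},
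\begin{equation}\label{eq:DS}
m=\frac1N\Tr\Big(\frac{r^2J}{1+\mu_1m}-z(1+\mu_1m)+\mu_1(\alpha M-1)\Big)^{-1},
\end{equation}
so the archetypes enter only through the spectrum of $J$. We write $\cN_W(\lambda)$ for the number of eigenvalues of a symmetric matrix $W$ in $(\lambda,\infty)$.

\begin{Main}
For each $r_0<1$ there is a constant $C=C(r_0)$ such that the following holds for all $N\ge2$, all $K,p\ge1$ and all $\ell\ge\log N$.
\begin{enumerate}
\item[(a)] For every choice of the archetypes, of the classes $\mu(a)$ and of the qualities $r_a\le r_0$,
\begin{equation}\label{eq:main}
\mathbb P\Big(\sup_{\lambda\in\mathbb R}\big|\cN_{\tilde J}(\lambda)-N\rho_\xi((\lambda,\infty))\big|>C\ell\Big)\le e^{-\ell}.
\end{equation}
\item[(b)] For the ensemble of \cite{ADFV}, with any $M\ge1$ and $r\le r_0$, the bound \eqref{eq:main} holds with $\rho_\xi$ replaced by $\tilde\rho'$ at $\alpha=K/N$.
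\end{enumerate}
\end{Main}

In particular, the Kolmogorov distance between the empirical spectral measure and its prediction is $O(\log N/N)$ with probability at least $1-N^{-d}$, for any fixed $d$. The archetypes in (a) may be biased, hierarchical or linearly dependent, and $\|J\|$ may diverge. The number of examples may even be exponential in $N$. Since $f_t$ is increasing, on the same event the estimate holds for all the matrices $f_t(\tilde J)$ at once, with the measure pushed forward by $f_t$.

The order $\log N$ is that of the maximal deviation of the counting function in the Gaussian unitary ensemble \cite{CFLW}. We do not prove a matching lower bound for the Hebbian matrix. The dependence on $r_0$ cannot be removed. Indeed, take $M=2$, $K=N/2$ and $0<1-r\ll N^{-2}$ in (b). With probability tending to one no entry is flipped, so $\tilde J$ has at least $N/2$ zero eigenvalues, whereas $\tilde\rho'$ has no atom.

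\section{Application to the spectral transition}
On the event of the main result, every interval contains the predicted number of eigenvalues up to $2C\ell$. This applies to each bulk and to each gap, however narrow. The structure of the archetypes affects the prediction at leading order. Expanding \eqref{eq:DS} at $z=\infty$ gives
\[
\operatorname{Var}\rho_\xi=r^4\operatorname{Var}\rho_J+\frac{\alpha(1-r^4)}{M},
\]
where $\rho_J$ is the empirical spectral measure of $J$. The variance of $\tilde\rho'$ corresponds to $\operatorname{Var}\rho_J=\alpha$. Exactly orthogonal archetypes have $\operatorname{Var}\rho_J=\alpha(1-\alpha)$, so even they are not described by $\tilde\rho'$.

The counting estimate also gives access to eigenvectors. For $M\ge2$, the measure $\tilde\rho'$ has two separate bulks when \cite{Burda,ADFV}
\[
\alpha<\alpha_c=\frac{r^4}{\big[((M-1)\mu_1^2)^{1/3}+\mu_2^{2/3}\big]^3}.
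\]
In \cite{ADFV} the upper bulk is then expected to be correlated with the archetypes. We can compute this correlation. Related overlaps for extensive-rank signals in Gaussian noise appear in \cite{LMG}.

\begin{Cor}\label{cor}
In the ensemble of \cite{ADFV}, fix $M\ge2$, $r\in(0,1)$ and $d>0$, and let $\alpha=K/N$ stay in a compact subset of $(0,\alpha_c)$. Let $E_K$ be the projection onto the top $K$ eigenvectors of $\tilde J$. For large $N$, with probability at least $1-N^{-d}$,
\[
\frac1{KN}\sum_{\mu=1}^K\|E_K\xi^\mu\|^2
=\alpha+\frac{r^2}{\mu_2}\Big(1-\alpha-\frac{\alpha(M-1)\mu_1^2}{r^4}\Big)+O\Big(\sqrt{\frac{\log N}N}\Big).
\]
\end{Cor}

A uniformly random subspace of dimension $K$ would give $\alpha$. The excess over $\alpha$ stays bounded away from zero as $\alpha\uparrow\alpha_c$, because $r^2\le\mu_2$ and $\alpha_c(\mu_2^2+(M-1)\mu_1^2)<r^4$. Thus the overlap does not fade as the gap closes.

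\section{Conclusions and outlook}
The spectrum of the unsupervised Hebbian matrix is determined, up to $O(\log N)$ eigenvalues, by two scalar equations built from the archetypes. The spectral criterion of \cite{ADFV} can therefore be evaluated for structured archetypes and unequal classes, with an error that is controlled at finite size.

Our estimate allows $O(\log N)$ eigenvalues inside a gap, and it would be useful to know, in the same generality, when there are none. It also leaves out the regularized matrix with its diagonal deleted, since that diagonal is random and need not be close to a constant for structured archetypes. Finally, the results are spectral, and their link with the retrieval dynamics is not addressed here.

\begin{thebibliography}{99}\small
\bibitem{AABD} E. Agliari, F. Alemanno, A. Barra and G. De Marzo, Neural Netw. 148 (2022) 232.
\bibitem{ADFV} E. Agliari, P. Duarte Mour\~ao, A. Fachechi and P. Vivo, \emph{Spectral criteria for generalization in unsupervised Hebbian nets}, arXiv:2606.04651.
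\bibitem{MP} V. A. Marchenko and L. A. Pastur, Math. USSR-Sb. 1 (1967) 457.
\bibitem{BZ} Z. Bai and W. Zhou, Statist. Sinica 18 (2008) 425.
\bibitem{FMPW} Z. Fan, R. Ma, E. Paquette and Z. Wang, arXiv:2602.17960.
\bibitem{MM} R. Ma and T. Misiakiewicz, arXiv:2609.09440.
\bibitem{MFM} R. Ma, Z. Fan and T. Misiakiewicz, arXiv:2612.21535.
\bibitem{DS} R. B. Dozier and J. W. Silverstein, J. Multivariate Anal. 98 (2007) 678.
\bibitem{HLN} W. Hachem, P. Loubaton and J. Najim, Ann. Appl. Probab. 17 (2007) 875.
\bibitem{DY} X. Ding and F. Yang, J. Multivariate Anal. 192 (2022) 105051.
\bibitem{HHB} C. Hu, J. Hu and Z. Bai, arXiv:2608.27307.
\bibitem{EHR} L. Erd\H os, J. Henheik and V. Riabov, arXiv:2410.06813.
\bibitem{BBvH} A. S. Bandeira, M. T. Boedihardjo and R. van Handel, Invent. Math. 234 (2023) 419.
\bibitem{BvH} T. Brailovskaya and R. van Handel, Geom. Funct. Anal. 34 (2024) 1734.
\bibitem{HL} J. Huang and B. Landon, Probab. Theory Related Fields 175 (2019) 209.
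\bibitem{vSW} P. von Soosten and S. Warzel, arXiv:1906.10677.
\bibitem{FAB} A. Fachechi, E. Agliari and A. Barra, Neural Netw. 112 (2019) 24.
\bibitem{CFLW} T. Claeys, B. Fahs, G. Lambert and C. Webb, Duke Math. J. 170 (2021) 2085.
\bibitem{Burda} Z. Burda, A. G\"orlich, A. Jarosz and J. Jurkiewicz, Physica A 343 (2004) 295.
\bibitem{LMG} I. D. Landau, G. C. Mel and S. Ganguli, Phys. Rev. E 108 (2023) 054129.
\bibitem{RV} M. Rudelson and R. Vershynin, Electron. Commun. Probab. 18 (2013) no.~82.
\bibitem{HT} U. Haagerup and S. Thorbj\o rnsen, Ann. of Math. 162 (2005) 711.
\bibitem{Pl} \AA. Pleijel, Israel J. Math. 1 (1963) 166.
\bibitem{ES} L. Erd\H os and D. Schr\"oder, Int. Math. Res. Not. (2018) 3255.
\bibitem{Mestre} X. Mestre, IEEE Trans. Inform. Theory 54 (2008) 5113.
\bibitem{SB} J. W. Silverstein and Z. D. Bai, J. Multivariate Anal. 54 (1995) 175.
\bibitem{Ver} R. Vershynin, \emph{High-Dimensional Probability}, Cambridge University Press, 2018.
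\end{thebibliography}

\newpage
\begin{center}{\Large\bfseries Supplementary Material}\end{center}
\appendix

\section{Derivation of the spectral measures from a counting theorem}
Let $Y$ be a $p\times N$ matrix whose columns $y_1,\dots,y_N$ are independent, real and centered, with identity covariance. Write $\|\cdot\|_q$ for the $L^q$ norm of a random variable. We assume that, for every complex matrix $S$ and every $q\ge2$,
\begin{equation}\label{eq:HW}
\|y_i^TSy_i-\Tr S\|_q\le\kappa\big(\sqrt q\,\|S\|_F+q\|S\|\big).
\end{equation}
Taking $S=vv^*$ gives $\|v^Ty_i\|_q\le C\sqrt q\,\|v\|$. By the Hanson--Wright inequality \cite{RV}, \eqref{eq:HW} holds when the coordinates of $y_i$ are independent and bounded, with $\kappa$ depending only on the bound.

As in \cite{HT,BBvH}, we compare with a free model. Let $\mathbf c$ be a $p\times N$ matrix of $*$-free standard circular elements in a von Neumann algebra with a faithful normal tracial state $\tau$. The subscript ``free'' means that $Y$ and $Y^T$ are replaced by $\mathbf c$ and $\mathbf c^*$.

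\begin{Thm}\label{thm}
Let $B_0\in\mathbb R^{N\times N}$ and $T\in\mathbb R^{p\times p}$ be symmetric, let $\Theta\in\mathbb R^{p\times N}$, and set
\[
W=B_0+(\Theta+Y)^TT(\Theta+Y).
\]
Let $\rho$ be the spectral distribution of $W_\fr$ under $N^{-1}\Tr\otimes\,\tau$. There is $C=C(\kappa)$ such that, for $N\ge2$ and $\ell\ge\log N$,
\[
\mathbb P\Big(\sup_\lambda\big|\cN_W(\lambda)-N\rho((\lambda,\infty))\big|>C\ell\Big)\le e^{-\ell}.
\]
\end{Thm}

We may assume that $T$ is invertible. Otherwise we project $\Theta$, $Y$ and $\mathbf c$ onto the range of $T$, which preserves all the hypotheses. The case $T=0$ is trivial.

\medskip\noindent\emph{The Dyson equation.}
Put $X=\Theta+Y$. For real symmetric $A$ and $B$, consider on $\mathbb C^p\oplus\mathbb C^N$ the matrices
\[
\cH=\begin{pmatrix}A&X\\X^T&B\end{pmatrix},\qquad
\cA=\begin{pmatrix}A&\Theta\\\Theta^T&B\end{pmatrix}.
\]
Let $P$ and $Q$ be the projections onto the first and second summand. The operator $\cH_\fr$ is semicircular with matrix coefficients. Hence, by \cite[Lemma 5.4]{HT}, for $\im Z\succ0$ the matrix $\Pi=(\mathrm{id}\otimes\tau)(\cH_\fr-Z)^{-1}$ satisfies
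\begin{equation}\label{eq:Dyson}
\Pi^{-1}=\cA-Z-(\Tr Q\Pi)P-(\Tr P\Pi)Q,\qquad \im\Pi\succeq0 .
\end{equation}
Let $\im z>0$. By Schur complements, $\cH_\fr-Z$ is also invertible when $Z=zQ$ and $A$ is invertible, and when $Z=zP$ and $B$ is invertible. Equation \eqref{eq:Dyson} extends to these cases by continuity.

\begin{proof}[Proof of the main result]
\emph{Arbitrary archetypes.} Take $B_0=0$, $T=N^{-1}\mathrm{diag}(v_a)$ and
\[
\Theta_{ai}=\frac{r_a\xi^{\mu(a)}_i}{\sqrt{1-r_a^2}},\qquad
Y_{ai}=\frac{(\chi^a_i-r_a)\xi^{\mu(a)}_i}{\sqrt{1-r_a^2}} .
\]
Then $W=\tilde J$. The entries of $Y$ are independent, standardized and bounded by $2/\sqrt{1-r_0^2}$, so Theorem~\ref{thm} applies. The measure $\rho$ lives on $[0,\infty)$, and it remains to identify it.

Use \eqref{eq:Dyson} with $A=-T^{-1}$, $B=0$ and $Z=zQ$. The lower block of $(\cH_\fr-Z)^{-1}$ is $(W_\fr-z)^{-1}$, so $\Tr Q\Pi=Nm$, where $m$ is the Stieltjes transform of $\rho$. Put $\delta=\Tr P\Pi$. We have
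\[
\Theta^T(T^{-1}+Nm)^{-1}\Theta=\cJ(m),\qquad \Theta^T(T^{-1}+Nm)^{-2}\Theta=-\cJ'(m)/N .
\]
Inverting \eqref{eq:Dyson} by blocks and taking the traces of the two diagonal blocks gives \eqref{eq:system}. As $z\to\infty$ we have $(m,\delta)\to(0,-\Tr T)$. At this point and at $1/z=0$, the Jacobian of the system is triangular with unit diagonal. The implicit function theorem gives uniqueness, so $\rho=\rho_\xi$. For a balanced dataset $\cJ'=-\mu_1\cJ/(1+\mu_1m)$. The second equation then becomes $\delta=\mu_1(zm+1-\alpha M)$, which gives \eqref{eq:DS}.

\medskip\noindent\emph{Random archetypes.} Now take $B_0=0$ and $\Theta=0$, and include the archetypes in the noise. At a fixed neuron, let $\xi\in\{\pm1\}^K$ collect the entries of the archetypes, and let $g_a=(\chi^a-r)/\sqrt{1-r^2}$. Put $O=\mathrm{diag}(\xi^{\mu(a)})$ and $y=(\xi,Og)\in\mathbb R^{K+KM}$. This vector is centered and has identity covariance. It suffices to check \eqref{eq:HW} for real symmetric $S$. In block form,
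\[
y^TSy-\Tr S=(\xi^TS_{00}\xi-\Tr S_{00})+2(S_{10}\xi)^TOg+(g^TOS_{11}Og-\Tr S_{11}).
\]
The Hanson--Wright inequality bounds the first term, and also the third after conditioning on $\xi$. Given $\xi$, the second term has $L^q$ norm at most $C\sqrt q\,\|S_{10}\xi\|$. The $L^q$ norm of $\|S_{10}\xi\|$ is at most $C(\|S\|_F+\sqrt q\|S\|)$ by \cite[Theorem 2.1]{RV}. Thus \eqref{eq:HW} holds with $\kappa=\kappa(r_0)$.

Since $\tilde\xi^a=r\xi^{\mu(a)}+\sqrt{1-r^2}\,(Og)_a$, we have $\tilde J=Y^TTY$. Here $NT$ consists of $K$ identical blocks $F^TF/M$, with $F=(r\mathbf 1_M,\sqrt{1-r^2}\,I_M)$. Each block has eigenvalues $\mu_2$, $0$, and $\mu_1$ with multiplicity $M-1$. For $\Theta=0$, equation \eqref{eq:Dyson} gives
\begin{equation}\label{eq:MP}
z=-\frac1m+\frac1N\sum_\theta\frac{\theta}{1+\theta m},
\end{equation}
where $\theta$ runs over the eigenvalues of $NT$. This is \eqref{eq:cubic}, so $\rho=\tilde\rho'$.
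\end{proof}

\section{Evolution of the resolvent as the neurons are revealed}
In this section and the next, $c$ and $C$ denote positive constants that depend only on $\kappa$. Let $B$ be invertible, let $L>0$, and let $\Pi$ be given by \eqref{eq:Dyson} with $Z=\ii LP$. We denote by $e_1,\dots,e_N$ the basis of the second summand, to which all matrix indices refer, and we regard each $y_j$ as a vector in the first summand. Set
\[
\delta=\Tr P\Pi,\qquad \omega_j=\Pi_{jj},\qquad\text{and assume that }\im\delta=1 .
\]
For a set $U\subset\{1,\dots,N\}$ of columns that are not yet revealed, put $Q_U=\sum_{j\in U}e_je_j^T$ and
\[
\cH_U=\cA+\sum_{j\notin U}(y_je_j^T+e_jy_j^T)-\Big(\ii L+\sum_{j\in U}\omega_j\Big)P-\delta Q_U .
\]
This matrix equals $\Pi^{-1}$ when $U$ is the full set, and $\cH-\ii LP$ when $U$ is empty. It is complex symmetric, and
\[
-\im\cH_U=\Gamma:=\eta P+Q_U,\qquad \eta:=L+\sum_{j\in U}\im\omega_j\ge L .
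\]
A vector in its kernel is annihilated by $\Gamma$, and then by $B$, so it is zero. We write $G=\cH_U^{-1}$.

For an invertible matrix with imaginary part $\preceq0$, we define $\Tr\log$ by taking the arguments of the eigenvalues in $[-\pi,0]$. This is a continuous logarithm of the determinant. The errors that we follow are
\begin{gather*}
s=\Tr PG-\delta,\qquad d_j=G_{jj}-\omega_j,\qquad \sigma=\sum_{j\in U}d_j,\qquad V=\sum_{j\in U}|d_j|^2,\\
D=\Tr\log\cH_U-\Tr\log\Pi^{-1}-\delta\sum_{j\notin U}\omega_j .
\end{gather*}
They all vanish when $U$ is the full set. At each step we choose $i\in U$ uniformly at random, independently of $Y$, and pass to $U'=U\setminus\{i\}$. A prime marks a quantity after the step, and $n=|U|$.

Fix $\Lambda$ and a small constant $c_0=c_0(\kappa)$. In the two lemmas below we condition on the past and assume that
\begin{equation}\label{eq:boot}
1\le\Lambda\le c_0L,\qquad \log N\le c_0L,\qquad \eta|s|\le\Lambda,\qquad|\sigma|\le\Lambda .
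\end{equation}
The constants $c$ and $C$ do not change when $c_0$ is decreased.

The Ward identity $\im G=G^*\Gamma G$ gives
\begin{equation}\label{eq:Ward}
\|\Gamma^{1/2}G\Gamma^{1/2}\|\le1,\qquad
\|\Gamma^{1/2}Ge_j\|^2=\im G_{jj},\qquad
\|\Gamma^{1/2}GP\|_F^2\le1+|s| .
\end{equation}
In particular $|G_{jj}|^2\le\im G_{jj}\le1$ for $j\in U$. Applied to the full set, this gives $|\omega_j|^2\le\im\omega_j\le1$. For $j\in U$ put
\[
\iota_j=\im G_{jj}+\im\omega_j\le2,\qquad
\gamma_j=\iota_j\Big(\frac1\eta+\frac{\Lambda^2}{\eta^2}\Big)+\frac1N,
\]
and let
\begin{equation}\label{eq:S}
\Sigma=\sum_{j\in U}\iota_j=2(\eta-L)+\im\sigma\le2\eta .
\end{equation}

Given $i$, write $y=y_i$ and $R=(\cH_U+\omega_iP)^{-1}$, and set
\[
b=e_i^TRy,\qquad \beta=y^TRy-\Tr PR,\qquad \cG=\{|b|\le1/16,\ |\beta|\le1/16\}.
\]
We call a random variable $\varrho$ a \emph{remainder} if, integrating over $y$ only,
\[
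|\mathbb E_y[\varrho\mathbf 1_\cG]|\le C\gamma_i\qquad\text{and}\qquad\|\varrho\mathbf 1_\cG\|_q\le Cq\sqrt{\gamma_i}\quad\text{for all }q\ge2 .
\]
Since $\gamma_i\le C$, any term of size $O(\gamma_i)$ is a remainder.

\begin{Lem}\label{lem:step}
We have $\mathbb P_y(\cG^c)\le Ce^{-cL}\le N^{-2}$. Let $F$ be a diagonal matrix that does not depend on $y$ and satisfies $|F|\le2\Gamma$ entrywise. Define
\[
\cM_i(F)=s\,(GFG)_{ii}+(d_i+sG_{ii}^2)\Tr(PGFG).
\]
Then the following three quantities are remainders:
\[
\Tr F(G'-G)-\cM_i(F),\qquad D'-D+sd_i,\qquad\sum_{j\in U'}|G'_{jj}-G_{jj}|^2 .
\]
\end{Lem}

\begin{proof}
\emph{The shift.} We have $\eta'=\eta-\im\omega_i\ge\eta/2$, so the Ward identity for $R$ gives $\|\Gamma^{1/2}R\Gamma^{1/2}\|\le2$ and $|R_{ii}|\le1$. From $R=G-\omega_iRPG$ we get
\begin{equation}\label{eq:RG}
\Gamma^{1/2}R=(I+E)\,\Gamma^{1/2}G\qquad\text{for some $E$ with }\|E\|\le2|\omega_i|/\eta .
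\end{equation}
Put $g=R_{ii}$ and $f=\Tr PR-\delta$. Equations \eqref{eq:Ward} and \eqref{eq:RG}, together with $|\omega_i|^2\le\iota_i$, give
\begin{equation}\label{eq:replace}
\begin{gathered}
\Tr F(R-G)=-\omega_i\Tr(PGFG)+O(\iota_i/\eta),\\
g=G_{ii}+O(\iota_i/\eta),\qquad f=s+O(\sqrt{\iota_i}/\eta),\\
(RFR)_{ii}=(GFG)_{ii}+O(\iota_i/\eta),\qquad \Tr(PRFR)=\Tr(PGFG)+O(\sqrt{\iota_i}/\eta).
\end{gathered}
\end{equation}
They also give $|g|^2+|(RFR)_{ii}|\le C\iota_i$ and $|\Tr(PRFR)|\le C$. For small $c_0$ we have $|f|\le1/16$.

\medskip\noindent\emph{The fluctuating terms.} By the same two equations,
\[
\|PRe_i\|^2+\|PRFRe_i\|^2\le\frac{C\iota_i}\eta,\qquad
\|PRP\|_F^2+\|PRFRP\|_F^2+\|PRP\|\le\frac C\eta .
\]
The bound on $\mathbb P_y(\cG^c)$ follows from \eqref{eq:HW} and Markov's inequality with $q=c\eta$. Define $b_F=e_i^TRFRy$ and $\beta_F=y^TRFRy-\Tr(PRFR)$. The variables $b,b_F,\beta,\beta_F$ are centered, and
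\[
\zeta:=|b|+|b_F|+\sqrt{\iota_i}\,(|\beta|+|\beta_F|)\qquad\text{satisfies}\qquad\|\zeta\|_q\le Cq\sqrt{\iota_i/\eta}.
\]

\medskip\noindent\emph{The rank-two update.} We have $\cH_{U'}=R^{-1}+ye_i^T+e_iy^T+\delta e_ie_i^T$. The determinant lemma and the Woodbury formula give
\begin{gather}
\Delta:=\det(\cH_{U'}R)=(1+b)^2-g(f+\beta),\nonumber\\
G'-R=\frac1\Delta\,R\Big[(f+\beta)e_ie_i^T-(1+b)(e_iy^T+ye_i^T)+g\,yy^T\Big]R .\label{eq:Wood}
\end{gather}
On $\cG$ we have $|\Delta-1|\le1/2$, and
\begin{align*}
\Tr F(G'-R)&=\frac{(f+\beta)(RFR)_{ii}-2(1+b)b_F+g\Tr(PRFR)+g\beta_F}{\Delta}\\
&=\frac{f(RFR)_{ii}+g\Tr(PRFR)}{1-gf}+\varrho .
\end{align*}
Here $|\varrho|\le C\zeta$. Moreover $\varrho=\varrho_1+O(\zeta^2)$, where $\varrho_1$ is a linear combination of $b,b_F,\beta,\beta_F$ with $|\varrho_1|\le C\zeta$. Since $\varrho_1$ is centered,
\[
|\mathbb E_y[\varrho_1\mathbf 1_\cG]|\le C\|\zeta\|_2\,\mathbb P_y(\cG^c)^{1/2}\le C/N .
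\]
Thus $\varrho$ is a remainder. By \eqref{eq:replace}, the fraction in the second line equals
\[
s(GFG)_{ii}+(G_{ii}+sG_{ii}^2)\Tr(PGFG)+O(\iota_i/\eta+\iota_i|s|^2).
\]
Adding the first line of \eqref{eq:replace} proves the first claim.

\medskip\noindent\emph{The determinant.} Join $\cH_U$ to $\cH_{U'}$ by the two paths
\[
\cH_U+t\omega_iP\qquad\text{and}\qquad R^{-1}+t(ye_i^T+e_iy^T)+t^2\delta e_ie_i^T,\qquad 0\le t\le1 .
\]
The imaginary part is $\preceq0$ along both. Along the first, $\|t\omega_iPGP\|\le1/\eta$, so $\Tr\log$ changes by
\[
\omega_i\Tr PG+O(|\omega_i|^2\|PGP\|_F^2)=\omega_i(\delta+s)+O(\iota_i/\eta).
\]
Along the second, the determinant is multiplied by $(1+tb)^2-t^2g(f+\beta)$, which stays within $1/2$ of $1$ on $\cG$. The change is therefore the principal value of $\log\Delta$. Expanding as above, this is $-sG_{ii}$ plus a remainder. The second claim follows.

\medskip\noindent\emph{The diagonal.} For $j\in U'$ we have $|R_{jj}-G_{jj}|\le C\sqrt{\iota_i}\,\iota_j/\eta$ and $\|(Ry)_j\|_q^2\le Cq\iota_j/\eta$. On $\cG$, \eqref{eq:Wood} gives
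\[
|G'_{jj}-R_{jj}|^2\le C\big(|f+\beta|^2|R_{ji}|^4+|R_{ji}|^2|(Ry)_j|^2+\iota_i|(Ry)_j|^4\big).
\]
Let $\Xi=\sum_{j\in U'}|G'_{jj}-G_{jj}|^2$. We sum over $j$, using $\sum_{j\in U}|R_{ji}|^2\le C\iota_i$ and $\sum_{j\in U}\iota_j^2\le4\eta$, and obtain $\|\Xi\mathbf 1_\cG\|_q\le Cq^2\gamma_i$. This bounds the mean. The matrix $Q_{U'}(G'-R)Q_{U'}$ has rank at most two and norm at most two, so $\Xi\le C$ always. Hence $\Xi\le C\sqrt\Xi$, and $\|\Xi\mathbf 1_\cG\|_q\le Cq\sqrt{\gamma_i}$.
\end{proof}

We now combine the errors into one function. Write $\jb u=\sqrt{1+|u|^2}$, and set
\[
w=\frac{\sqrt{\Lambda L}}\eta\in\Big[\frac\Lambda\eta,\sqrt{c_0}\Big],\qquad
\Psi=\jb{\eta s}+(1+w)\jb\sigma+\jb D+C_1V-C_2\Lambda w .
\]
We denote the average over one step by $\bE[\,\cdot\,]=n^{-1}\sum_{i\in U}\mathbb E_y[\,\cdot\,\mathbf 1_\cG]$.

\begin{Lem}\label{lem:drift}
There are positive constants $C_1,C_2,C_3,t$, depending only on $\kappa$, such that for small enough $c_0$ the assumptions \eqref{eq:boot} imply $\bE\,e^{t(\Psi'-\Psi)}\le1+C_3/n$.
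\end{Lem}

\begin{proof}
\emph{Size of the increments.} All error terms will be bounded by
\[
\cE=1+\frac{w\Lambda\Sigma}\eta+\frac{\Lambda|\sigma|}\eta .
\]
Note that $\sum_{i\in U}\gamma_i\le3\cE$ and $|s||\sigma|\le\cE$. Dropping $\mathbf 1_\cG$ from a bounded term changes $n\bE$ by $O(1)$, and we do so freely. The increments are
\begin{align*}
h_1&:=\eta's'-\eta s=\Tr \eta'P(G'-G)-s\im\omega_i,\\
h_2&:=\sigma'-\sigma=\Tr Q_{U'}(G'-G)-d_i,\\
h_3&:=D'-D,\\
h_4&:=V'-V=-|d_i|^2+2\re\sum_{j\in U'}\bar d_j(G'_{jj}-G_{jj})+\sum_{j\in U'}|G'_{jj}-G_{jj}|^2 .
\end{align*}
We have $|d_j|\le2$, $\iota_i|s|\le C\sqrt{\gamma_i}$ and $|\cM_i(F)|\le C(|d_i|+\iota_i|s|)$. So Lemma~\ref{lem:step} gives, for $k=1,\dots,4$,
\begin{equation}\label{eq:size}
\|h_k\mathbf 1_\cG\|_q\le Cq(|d_i|+\sqrt{\gamma_i}),\qquad n\bE|h_k|^2\le C(V+\cE).
\end{equation}
With $\hat u=\bar u/\jb u$, we shall use the elementary bounds
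\begin{equation}\label{eq:jb}
\jb{u+h}\le\jb u+\re(\hat uh)+|h|^2,\qquad \hat uu\ge|u|-1,\qquad|\hat u|\le1 .
\end{equation}

\medskip\noindent\emph{The main cancellation.} Let $u_1=\widehat{\eta s}$ and $u_2=\hat\sigma$. Put $F_i=u_1\eta'P+u_2Q_{U'}$ and $F_0=u_1\eta P+u_2Q_U$. Up to a remainder,
\[
u_1h_1+u_2h_2=\cM_i(F_i)-u_1s\im\omega_i-u_2d_i .
\]
Since $|F_i|\le\Gamma-e_ie_i^T$, equation \eqref{eq:Ward} gives
\[
|(GF_iG)_{ii}|\le\im G_{ii}-|G_{ii}|^2,\qquad|\Tr(PGF_iG)|\le1+|s| .
\]
The second bound also holds for $F_0$, and $\Tr(PG(F_i-F_0)G)=O(\iota_i/\eta)$. Therefore
\[
\big|\cM_i(F_i)-d_i\Tr(PGF_0G)\big|\le|s|\im G_{ii}+C\gamma_i .
\]
The matrix $F_0$ does not depend on $i$, so summing over $i$ turns $d_i$ into $\sigma$. This is where the random order is used. We find
\begin{align}
n\bE\re(u_1h_1+u_2h_2)
&\le|s|\sum_{i\in U}\im G_{ii}+(1+|s|)|\sigma|-\Big(|s|-\frac1\eta\Big)\sum_{i\in U}\im\omega_i-(|\sigma|-1)+C\cE\nonumber\\
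&\le2|s||\sigma|+2+C\cE\le C\cE .\label{eq:cancel}
\end{align}

\medskip\noindent\emph{The drifts of $\sigma$ and $D$.} By \eqref{eq:Ward}, $\|PGe_j\|^2\le\iota_j/\eta$. Hence $|\Tr(PGQ_UG)|\le\Sigma/\eta$, and replacing $Q_U$ by $Q_{U'}$ changes this trace by at most $\iota_i/\eta$. It follows that
\[
\Big|\sum_{i\in U}\cM_i(Q_{U'})\Big|\le C|s|\Sigma+\frac{|\sigma|\Sigma}\eta+C\le\frac{C\Lambda\Sigma}\eta+C .
\]
Together with Lemma~\ref{lem:step}, this gives
\begin{equation}\label{eq:sigma}
w\,n\bE\re(u_2h_2)\le-w|\sigma|+C\cE,\qquad n|\bE h_3|\le|s||\sigma|+C\cE\le C\cE .
\end{equation}

\medskip\noindent\emph{The drift of $V$.} Take now $F_i=\sum_{j\in U'}\bar d_je_je_j^T$, and let $F_0$ be the same sum over $U$. By Cauchy--Schwarz, $\sum_{j\in U}|d_j|\iota_j\le\sqrt{2V\Sigma}$. So \eqref{eq:Ward} gives
\[
\sum_{i\in U}|(GF_iG)_{ii}|\le\sqrt{2V\Sigma},\qquad|\Tr(PGF_0G)|\le\frac{\sqrt{2V\Sigma}}\eta .
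\]
Again $\Tr(PG(F_i-F_0)G)=O(\iota_i/\eta)$. Also $|\sum_{i\in U}(d_i+sG_{ii}^2)|\le|\sigma|+|s|\Sigma\le3\Lambda$. Thus $|\sum_i\cM_i(F_i)|\le4\Lambda\sqrt{2V\Sigma}/\eta+C$. Since $\Lambda^2\Sigma/\eta^2\le\cE$,
\begin{equation}\label{eq:V}
n\bE h_4\le-V+\frac{8\Lambda\sqrt{2V\Sigma}}\eta+C\cE\le-\frac V2+C\cE .
\end{equation}

\medskip\noindent\emph{The weight.} We have $w'-w=w\im\omega_i/\eta'$ and $\jb{\sigma'}\le2\Lambda+|h_2|$. Setting $\cE_0=w\Lambda(\eta-L)/\eta$, we get
\begin{equation}\label{eq:w}
n\bE\big[(w'-w)\jb{\sigma'}\big]\le C\cE,\qquad n\bE\big[\Lambda(w'-w)\big]\ge\cE_0-C .
\end{equation}
Both variables in square brackets satisfy the first bound in \eqref{eq:size}, because $\Lambda\iota_i/\eta\le C\sqrt{\gamma_i}$.

\medskip\noindent\emph{Choice of the constants.} Combining \eqref{eq:size}--\eqref{eq:w} gives
\[
n\bE(\Psi'-\Psi)\le(C-C_1/2)V+C(1+C_1)\cE-w|\sigma|-C_2\cE_0+CC_2 .
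\]
By \eqref{eq:S} and $\Lambda/\eta\le\sqrt{c_0}\,w$, we have $\cE\le1+2\cE_0+2\sqrt{c_0}\,w|\sigma|$. Choose $C_1$ large, then $C_2$ large, and then $c_0$ small. We obtain, for a constant $C_3$,
\[
n\bE(\Psi'-\Psi)\le C_3-(V+\cE).
\]
The function $\jb\cdot$ is $1$-Lipschitz, so $\Psi'-\Psi$ also satisfies the first bound in \eqref{eq:size}. Since $|d_i|+\sqrt{\gamma_i}\le C$, the exponential series gives, for small $t$,
\[
\bE\,e^{t(\Psi'-\Psi)}\le1+t\,\bE(\Psi'-\Psi)+\frac{Ct^2(V+\cE)}n .
\]
Taking also $t\le1$ and $Ct\le1$ proves the lemma.
\end{proof}

\begin{Prop}\label{prop}
There is $C_*=C_*(\kappa)$ with the following property. Let $\ell\ge\log N$ and $L=C_*\ell$, and suppose that $\im\delta=1$. Then, with probability at least $1-e^{-3\ell}$, the errors at $U=\emptyset$ satisfy $|s|\le1$ and $|D|\le L$.
\end{Prop}

\begin{proof}
Decrease $c_0$ so that $C_2\sqrt{c_0}\le1/2$, and take $\Lambda=c_0L$. For large $C_*$ the first two conditions in \eqref{eq:boot} hold. Call a time $k\in\{0,\dots,N\}$ \emph{safe} if $\max(\eta|s|,|\sigma|,|D|)\le\Lambda$ after $k$ steps. Let $\mathcal S_k$ be the event that the times $0,\dots,k-1$ are safe and that $\cG$ occurs in each of the first $k$ steps.

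Time $0$ is safe and $\Psi_0\le4$. Iterating Lemma~\ref{lem:drift} gives
\[
\mathbb E\big[e^{t\Psi_k}\mathbf 1_{\mathcal S_k}\big]\le e^{4t}\prod_{n=1}^N\Big(1+\frac{C_3}n\Big)\le e^{4t}(eN)^{C_3}.
\]
If time $k$ is not safe, then $\Psi_k\ge\Lambda-C_2\Lambda\sqrt{c_0}\ge\Lambda/2$. By considering the first failure, we see that all times are safe outside an event of probability at most
\[
Ne^{4t}(eN)^{C_3}e^{-t\Lambda/2}+CNe^{-cL}.
\]
This is at most $e^{-3\ell}$ for large $C_*$. At time $N$ we have $\eta=L\ge\Lambda$, and the claim follows.
\end{proof}

\section{Comparison of the counting functions}
\begin{proof}[Proof of Theorem~\ref{thm}]
\emph{Inertia.} Suppose first that $\lambda$ is neither an atom of $\rho$ nor an eigenvalue of $B_0$. Take $A=-T^{-1}$ and $B=B_0-\lambda$. The two Schur complements of $\cH$ are $W-\lambda$ and $H=A-XB^{-1}X^T$. Writing $n_+$ for the number of positive eigenvalues, Sylvester's law of inertia gives
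\[
n_+(A)+\cN_W(\lambda)=n_+(B)+n_+(H).
\]
The law also holds in the free model, with $n_+(x)=(\Tr\otimes\,\tau)\mathbf 1_{(0,\infty)}(x)$. To see this, let $x=S^*x'S$ with $S$ invertible. The range projection of $S\mathbf 1_{(0,\infty)}(x)$ has trace $n_+(x)$, and it has trivial intersection with $\mathbf 1_{(-\infty,0]}(x')$. Hence $n_+(x)\le n_+(x')$, and equality follows by symmetry.

Let $\nu$ be the spectral measure of $H_\fr$ under $\Tr\otimes\,\tau$, of total mass $p$. Applying the law to the positive and to the negative spectrum, we get
\begin{equation}\label{eq:inertia}
\cN_W(\lambda)-N\rho((\lambda,\infty))=n_+(H)-\nu((0,\infty)),\qquad\nu(\{0\})=N\rho(\{\lambda\})=0 .
\end{equation}
Let $L=C_*\ell$. We claim that $|n_+(H)-\nu((0,\infty))|\le4L$ with probability at least $1-e^{-3\ell}$. This is trivial if $p\le L$, so assume $p>L$.

\medskip\noindent\emph{Choice of scale.} For $\theta>0$, replacing $(A,B)$ by $(\theta A,B/\theta)$ multiplies $H$ and $H_\fr$ by $\theta$ and does not affect the claim. As $\theta$ increases from $0$ to $\infty$, the integral $\int L^2(\theta^2x^2+L^2)^{-1}d\nu(x)$ decreases continuously from $p$ to $0$. We choose $\theta$ so that it equals $L$, and use the rescaled matrices from now on. For $Z=zP$ we have $\delta(z):=\Tr P\Pi=\int(x-z)^{-1}d\nu(x)$. Our choice means that $\im\delta(\ii L)=1$, so Proposition~\ref{prop} applies.

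\medskip\noindent\emph{Identification of the errors.} Put $\tilde\delta(z)=\Tr Q\Pi$. For $\im z>0$,
\begin{align*}
\Tr\log(\cH-zP)&=\Tr\log B+\Tr\log(H-z),\\
\Tr\log\Pi^{-1}+\delta\tilde\delta&=\Tr\log B+\int\log(x-z)\,d\nu(x).
\end{align*}
In the first line, both sides have derivative $-\Tr(H-z)^{-1}$. In the second, by \eqref{eq:Dyson}, the left side has derivative
\[
-\delta(1+\partial_z\tilde\delta)-\tilde\delta\,\partial_z\delta+\partial_z(\delta\tilde\delta)=-\delta,
\]
and so does the right side. As $z\to\ii\infty$, $\delta$ tends to zero and $\tilde\delta$ stays bounded. Each of the matrices $\cH-zP$ and $\Pi^{-1}$ then has $p$ eigenvalues equal to $-z+O(1)$, and $N$ eigenvalues that converge to those of $B$. All four expressions thus equal $p\log(-z)+\Tr\log B+o(1)$, which proves both identities. Consequently, at $U=\emptyset$,
\[
s=\Tr(H-\ii L)^{-1}-\int\frac{d\nu(x)}{x-\ii L},\qquad
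D=\Tr\log(H-\ii L)-\int\log(x-\ii L)\,d\nu(x).
\]

\medskip\noindent\emph{Removing the smoothing.} We use a form of Pleijel's inequality \cite{Pl}; see \cite{ES} for its use in random matrix theory. For real $x$,
\begin{equation}\label{eq:Pleijel}
\Big|\mathbf 1_{x>0}-1-\frac1\pi\im\log(x-\ii L)-\frac L\pi\re\frac1{x-\ii L}\Big|\le L\im\frac1{x-\ii L}.
\end{equation}
Indeed, with $\phi=\arctan(L/|x|)\in(0,\pi/2]$, the right side is $\sin^2\phi$ and the left side is
\[
\frac{\phi-\sin\phi\cos\phi}{\pi}=\frac2\pi\int_0^\phi\sin^2\psi\,d\psi\le\sin^2\phi .
\]
Sum \eqref{eq:Pleijel} over the eigenvalues of $H$, and integrate it against $\nu$. On the event of Proposition~\ref{prop},
\[
|n_+(H)-\nu((0,\infty))|\le\frac{|D|+L|s|}\pi+L(1+|s|)+L\le4L .
\]
This proves the claim.

\medskip\noindent\emph{Uniformity in $\lambda$.} By \eqref{eq:inertia}, the error at $\lambda$ exceeds $4L$ with probability at most $e^{-3\ell}$, for all $\lambda$ outside a countable set. By one-sided approximation and Fatou's lemma, the same holds for every $\lambda$, and for both half-lines $(\lambda,\infty)$ and $[\lambda,\infty)$. Choose $\lambda_1\ge\dots\ge\lambda_N$ with
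\[
N\rho((\lambda_j,\infty))\le j-\tfrac12\le N\rho([\lambda_j,\infty)).
\]
If the bound holds for the corresponding $2N$ half-lines, then by monotonicity the error is at most $4L+1$ for all $\lambda$. The exceptional probability is at most $2Ne^{-3\ell}\le e^{-\ell}$.
\end{proof}

\section{Derivation of the overlap with the archetypes}
\begin{proof}[Proof of Corollary~\ref{cor}]
Constants may now depend on $M$, $r$, $d$ and the compact set containing $\alpha$.

\medskip\noindent\emph{A perturbed ensemble.} With the vectors $y$ used for part (b), we have $\tilde J+\epsilon J=Y^TT_\epsilon Y$. Each block of $NT_\epsilon$ is obtained by adding $\epsilon$ to the first diagonal entry of $F^TF/M$. Its eigenvalues are $\mu_1$, with multiplicity $M-1$, and two numbers $\theta_+>\theta_-$ with
\[
\theta_++\theta_-=\mu_2+\epsilon,\qquad\theta_+\theta_-=\epsilon\mu_1 .
\]
At $\epsilon=0$ these equal $\mu_2$ and $0$, and their derivatives are $r^2/\mu_2$ and $\mu_1/\mu_2$. Let $\rho_\epsilon$ be the corresponding free distribution and $m$ its Stieltjes transform. By \eqref{eq:MP}, the function $u(z)=-1/m(z)$ solves $z=\varphi_\epsilon(u)$, where
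\[
\varphi_\epsilon(u)=u\Big(1+\frac{\alpha(M-1)\mu_1}{u-\mu_1}+\frac{\alpha\theta_-}{u-\theta_-}+\frac{\alpha\theta_+}{u-\theta_+}\Big).
\]
For $\im z>0$ it is the only solution in the upper half-plane \cite{SB}.

\medskip\noindent\emph{The upper bulk.} We change variables in a contour integral, as in \cite{Mestre}. The maximum of
\[
\varphi_0'(u)=1-\frac{\alpha(M-1)\mu_1^2}{(u-\mu_1)^2}-\frac{\alpha\mu_2^2}{(u-\mu_2)^2}
\]
on $(\mu_1,\mu_2)$ is $1-\alpha/\alpha_c>0$. Let $u_1$ be the maximizer. For small $|\epsilon|$ we still have $\varphi_\epsilon'(u_1)>0$. The local inverse of $\varphi_\epsilon$ at $u_1$ preserves the upper half-plane, so it coincides with $u(z)$. Hence $\lambda_*=\varphi_\epsilon(u_1)$ lies outside the support of $\rho_\epsilon$, and $u(\lambda_*)=u_1$.

Take a circle centered on the real axis that passes through $\lambda_*$ and through a point far to the right of the support. Its image under $u$ winds once around $\theta_+$, and not around $0$, $\theta_-$ or $\mu_1$. Substituting $z=\varphi_\epsilon(u)$ and integrating by parts, we get for $k=0,1$
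\[
\int_{\lambda_*}^\infty\lambda^k\,d\rho_\epsilon(\lambda)=-\frac1{2\pi\ii}\oint z^km(z)\,dz
=\operatorname*{Res}_{u=\theta_+}\frac{\varphi_\epsilon(u)^{k+1}}{(k+1)u^2}.
\]
For $k=0$ the residue is $\alpha$. For $k=1$ it is $\alpha\psi(\epsilon)$, where
\[
\psi(\epsilon)=\theta_+\Big(1+\frac{\alpha(M-1)\mu_1}{\theta_+-\mu_1}+\frac{\alpha\theta_-}{\theta_+-\theta_-}\Big).
\]
The function $\psi$ has a bounded second derivative near zero, and
\[
\psi'(0)=\frac{r^2}{\mu_2}\Big(1-\frac{\alpha(M-1)\mu_1^2}{r^4}\Big)+\frac{\alpha\mu_1}{\mu_2},
\]
which is the value stated in the corollary.

\medskip\noindent\emph{Convexity.} Let $\Phi(\epsilon)$ be the sum of the $K$ largest eigenvalues of $\tilde J+\epsilon J$. Then
\[
\Phi(\epsilon)=\min_x\Big[Kx+\int_x^\infty\cN_{\tilde J+\epsilon J}(\lambda)\,d\lambda\Big].
\]
Replacing the counting function by $N\rho_\epsilon((\lambda,\infty))$ turns the right side into $K\psi(\epsilon)$. The columns of $Y$ are independent, isotropic and subgaussian in dimension $K(M+1)\le CN$. So $\|Y\|\le C\sqrt N$ with probability at least $1-2e^{-N}$ \cite[Theorem 4.6.1]{Ver}, and $\|\mathbf c\|\le C\sqrt N$ as well. Both spectra then lie in $[-C,C]$.

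Apply Theorem~\ref{thm} with $\ell=(d+1)\log N$ at the three points $\epsilon\in\{0,\pm\epsilon_0\}$, where $\epsilon_0=\sqrt{\log N/N}$. With probability at least $1-N^{-d}$, we have $|\Phi(\epsilon)-K\psi(\epsilon)|\le C\log N$ at all three. Ky Fan's maximum principle gives $\Phi(\epsilon)\ge\Phi(0)+\epsilon\Tr(E_KJ)$. Using this at $\epsilon=\pm\epsilon_0$,
\[
\Big|\frac1K\Tr(E_KJ)-\psi'(0)\Big|\le C\epsilon_0+\frac{C\log N}{K\epsilon_0}\le C\epsilon_0 .
\]
Since $\Tr(E_KJ)=N^{-1}\sum_\mu\|E_K\xi^\mu\|^2$, the corollary follows.
\end{proof}

\end{document}
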